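# Limits to the consistency of M estimates for separable nonlinear regression models with many linear parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

For the separable model $y_i=\beta^Th(x_i,\alpha)+e_i$, Fasano and Maronna (2012) study the consistency of M estimates with no bound on $\beta$, treating least squares and robust losses alike. We ask how far such results extend when the dimension $p$ of $\beta$ grows with $n$. Here $\alpha$ is a scalar in a compact interval and the error scale is known.

We first take an exponential decay model with $p$ amplitudes and normal errors, and any loss satisfying a mild growth condition. Every M estimate of $\alpha$ is consistent if $p/n\to0$. If $p/n\to\kappa>0$, least squares remains consistent. Every other M estimate is then inconsistent at some value of $\alpha$, for all but countably many error variances and almost every choice of $\kappa$ and of the design proportion.

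We then take general smooth models with leverages of order $p\le n^{1-\varepsilon}$, smooth convex losses of Huber type, and errors with an even, positive, continuous density. We compute the bias term, which is of order at most $(p/n)^2$. Hence the usual normal limit holds for $p=o(n^{3/4})$. The exponential decay and Michaelis–Menten models show that the exponent $3/4$ cannot be increased for any of these losses.

Key words and phrases: Nonlinear regression, separable models, robust estimation, incidental parameters, increasing dimension.

## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be an i.i.d. sample from the separable model
$$y_i=g(x_i,\alpha_0,\beta_0)+e_i,\qquad g(x,\alpha,\beta)=\beta^Th(x,\alpha),\tag{1}$$
with $e_i$ independent of $x_i$, $\alpha\in A\subset R$ and $\beta\in R^p$. The number of linear parameters is often large, for instance when many curves share a rate constant and each has its own amplitude. This is the *batch model*
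$$x=(j,t),\qquad g(x,\alpha,\beta)=\beta_j\,\phi(t,\alpha),\tag{2}$$
where $j$ is uniform on $\{1,\dots,p\}$ and independent of $t$. Exponential decay corresponds to $\phi=\exp(\alpha t)$ with $\alpha<0$, and the Michaelis–Menten model to $\phi=t/(t+\alpha)$ with $\alpha>0$.

The M estimate $\hat\alpha_n$ with loss $\rho$ is any minimizer over $A$ of
$$Q_n(\alpha)=\min_{\beta\in R^p}Q_n(\alpha,\beta),\qquad Q_n(\alpha,\beta)=\sum_{i=1}^n\rho\big(y_i-g(x_i,\alpha,\beta)\big).\tag{3}$$
The least squares estimate (LSE) has $\rho(u)=u^2$.

For fixed $p$, Jennrich (1969) proved the consistency of the LSE on compact parameter sets. Fasano and Maronna (2012) let $\beta$ be unbounded and allow a general $\rho$, bounded or not.

In linear models with symmetric errors a large $p$ causes no bias, by equivariance. Single coefficients may be asymptotically normal even if $p/n\to\kappa>0$ (El Karoui et al., 2013; Lei et al., 2018). The equivariance argument fails in (1), because the space of fitted values moves with $\alpha$.

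The general normality results of He and Shao (2000) and Andresen and Spokoiny (2014) require at least $p^2/n\to0$. For two-step estimators, Cattaneo et al. (2019) find a bias of order $p/n$, which matters at exactly that point.

That many nuisance parameters can destroy consistency goes back to Neyman and Scott (1948). In stratified models the leading bias can be removed by a correction, which gives the range $p=o(n^{3/4})$ (Sartori, 2003; Hahn and Newey, 2004). Bonhomme et al. (2024) obtain corrections of any order when the likelihood is known. On the other hand, orthogonal regression is a case of least squares that is consistent with $p$ proportional to $n$ (Gleser, 1981).

In this article we show that the last property characterizes the LSE among the estimates (3), under a mild growth condition on $\rho$. For smooth convex losses of Huber type we then find the exact asymptotic bias, under the assumptions of Section 2. It shows that the *uncorrected* estimate is asymptotically normal for $p=o(n^{3/4})$, without any stratified structure or moments of the errors, and that this range is sharp.

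## 2 The assumptions

Throughout, $A$ is a compact interval with $\alpha_0$ in its interior. The objects $A$, $\alpha_0$, $\rho$ and the law of the error $e$ are fixed, while $p$, $h$, $\beta_0$ and the law of $x$ may depend on $n$. Consistency therefore means convergence in probability.

As in Fasano and Maronna (2012), $\rho$ is a $\rho$-function. This means that it is even and continuous, $\rho(0)=0$, and on $[0,\infty)$ it is nondecreasing, and strictly increasing as long as it is below $S=\sup\rho\in(0,\infty]$. Examples are $|u|$, the bisquare function, and Huber's function
$$\rho_k(u)=u^2\ \text{ if }|u|\le k,\qquad \rho_k(u)=2k|u|-k^2\ \text{ if }|u|>k.\tag{4}$$

Let $\dot h$ and $h^{(k)}$ denote the first and $k$-th derivatives of $h$ in $\alpha$, and put $d(x)=\beta_0^T\dot h(x,\alpha_0)$. Norms are Euclidean or operator norms. The following assumptions are used for Theorem 2, but not for Theorem 1.

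**A** $p\le n^{1-\varepsilon_0}$ for some $\varepsilon_0>0$.

**B** $\rho$ is convex, $\psi=\rho'$ has four continuous derivatives, and $\psi'$ has compact support.

**C** $e$ has an even, continuous, everywhere positive density.

**D** $h$ has three continuous derivatives in $\alpha$, and $\mathrm Ehh^T=I$ and $\mathrm E\dot hh^T=0$ for all $\alpha\in A$.

**E** There is a constant $K$ such that for all $n,x,\alpha$ and $k=0,\dots,3$,
$$\|h^{(k)}\|^2\le Kp,\qquad \|\mathrm Eh^{(k)}h^{(k)T}\|\le K,\qquad |\beta_0^Th^{(k)}|\le K.$$

**F** $\mathrm Ed(x)^2\to J>0$, and for each $\varepsilon>0$,
$$\liminf_{n\to\infty}\ \inf_{|\alpha-\alpha_0|\ge\varepsilon,\ \beta}\mathrm E|g(x,\alpha,\beta)-g(x,\alpha_0,\beta_0)|>0.$$

Some remarks on these conditions follow.

Condition (B) describes smoothed versions of (4); it excludes (4) itself. Condition (C) allows Cauchy errors.

The identities in (D) are a normalization. Replacing $h$ by $M(\alpha)h$ with $M(\alpha)$ invertible does not change $\hat\alpha_n$. One first standardizes $h$, and then finds an orthogonal factor by solving a linear differential equation.

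After this normalization $\|h\|^2$ is the leverage of $x$, and its mean is $p$. Thus (E) requires in particular that no leverage exceed a fixed multiple of the mean. Condition (F) is a uniform form of identifiability.

Batch models are checked in the proof of Corollary 3. For an example without batches, let $x=(x^{(1)},x^{(2)})\in R^{2p}$ have uniformly bounded coordinates and $\mathrm Exx^T=I$. Take $h=x^{(1)}\cos\alpha+x^{(2)}\sin\alpha$, a unit vector $\beta_0$ with bounded $\ell_1$ norm, and $A$ of length less than $\pi$. Here (F) follows by correlating with the bounded function $\beta_0^T\dot h(x,\alpha)$.

Under (B) and (C), put
$$a=\mathrm E\psi'(e),\quad v=\frac{\mathrm E\psi(e)^2}{a},\quad m_1=\mathrm E\psi'''(e),\quad m_2=\mathrm E(\psi^2)''(e),\quad m_3=\mathrm E\psi(e)^2\psi'(e).$$
The bias will be expressed through
$$c=\frac{m_3}2-\frac{vm_2}4+\frac{v^2m_1}8,\qquad L_n=\frac1{p^2}\,\frac{d}{d\alpha}\mathrm{Var}\,\|h(x,\alpha)\|^2\Big|_{\alpha_0}=\frac4{p^2}\,\mathrm E\big(\|h\|^2h^T\dot h\big)\Big|_{\alpha_0}.$$
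By (E), $L_n$ is bounded. For $\psi(u)=u$ the formula gives $c=0$.

## 3 The results

Our first result locates the limit of consistency.

**Theorem 1.** *Let $\rho$ be a $\rho$-function with $\rho(u)=O(\exp(\varepsilon u^2))$ for all $\varepsilon>0$. Assume model (2) with $\phi=\exp(\alpha t)$, $A\subset(-\infty,0)$, $e\sim N(0,\sigma^2)$ and $\mathrm P(t=1)=1-\mathrm P(t=0)=\nu\in(0,1)$. Let all true amplitudes equal $\beta_*\ne0$.*

*(a) If $p/n\to0$, then $\hat\alpha_n$ is consistent.*

*(b) If $p/n\to\kappa\in(0,\infty)$, then the LSE is consistent.*

*(c) If $\rho$ is not a multiple of $u^2$, there is a countable set $\Sigma$ with the following property. For each $\sigma\notin\Sigma$ and Lebesgue almost every $(\kappa,\nu)\in(0,\infty)\times(0,1)$ there is $\alpha_0<0$ such that, whatever $\beta_*$ and $A$, the condition $p/n\to\kappa$ implies*
$$\mathrm P(|\hat\alpha_n-\alpha_0|\le\varepsilon)\to0\quad\text{for some }\varepsilon>0.$$
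*The set $\Sigma$ is empty for every bounded $\rho$, for (4) and for $|u|$.*

Thus inconsistency occurs without outliers, for arbitrarily small $\kappa$, and however strong the signal. The theorem concerns only estimates of the form (3). It does not cover, for example, those that apply $\rho$ to an orthogonal distance (Zamar, 1989).

The second result describes what happens below that limit.

**Theorem 2.** *Assume model (1) with conditions A–F. Then*
$$\hat\alpha_n-\alpha_0=\frac1{naJ}\sum_{i=1}^n\psi(e_i)d(x_i)-\frac{cL_n}{a^3J}\Big(\frac pn\Big)^2+o_P\Big(n^{-1/2}+\Big(\frac pn\Big)^2\Big).$$
*In particular, if $p=o(n^{3/4})$, then*
$$\sqrt n(\hat\alpha_n-\alpha_0)\to N\big(0,v/(aJ)\big)\quad\text{in distribution.}\tag{5}$$

**Corollary 3.** *Assume A–C and the exponential decay or Michaelis–Menten version of (2). Let all true amplitudes equal $\beta_*\ne0$, and let $t$ have a fixed nondegenerate law on a compact subset of $(0,\infty)$.*

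*(a) Suppose $c\ne0$. Then (5) holds if and only if $p=o(n^{3/4})$. If $p/n^{3/4}\to\infty$, then $(n/p)^2(\hat\alpha_n-\alpha_0)$ tends in probability to a nonzero constant.*

*(b) For every $\rho$ satisfying (B) and $e\sim N(0,\sigma^2)$, we have $c\neq0$ for all but countably many $\sigma$.*

Theorem 1 rests on a lemma about batches of two or three observations. In its setting put $\lambda_0=\mathrm E\rho(e)$, and for $\alpha\le0$,
$$V_{kl}(\alpha)=\mathrm E\min_{\beta\in R}\Big\{\sum_{i=1}^k\rho(e_i-\beta)+\sum_{i=k+1}^{k+l}\rho(e_i-\beta\exp\alpha)\Big\}.$$
The minimum is attained with $|\beta|\le\exp(-\alpha)\max|e_i|$, and it is at most $\sum\rho(e_i)$. Hence $V_{kl}$ is continuous and $0\le V_{kl}\le(k+l)\lambda_0$.

**Lemma 4.** *Let $\rho$ be as in Theorem 1(c). For all $\sigma$ outside a countable set $\Sigma$, at least one of $V_{11},V_{12},V_{21}$ is not constant. For bounded $\rho$, for (4) and for $|u|$, this holds for all $\sigma$.*

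**Proof of Lemma 4:** Let $\tan\theta=\exp\alpha$ with $0<\theta\le\pi/4$, and put
$$\rho^\theta(z)=\min\{\rho(r_1)+\rho(r_2):\ r_2\cos\theta-r_1\sin\theta=z\}.$$
Since $e_2\cos\theta-e_1\sin\theta$ has the law of $e$, we have $V_{11}(\alpha)=\mathrm E\rho^\theta(e)$. On the line above, either $|r_1|\ge|z|$ or $|r_2|\ge(1-\sin\theta)|z|$. Therefore
$$\rho\big((1-\sin\theta)z\big)\le\rho^\theta(z)\le\rho(z/\cos\theta),\tag{6}$$
and $V_{11}(\alpha)\to\lambda_0$ as $\alpha\to-\infty$.

**Case I: bounded $\rho$.** Suppose that the three functions are constant. Setting $\alpha=0$ gives $V_{12}=V_{21}$ and $V_{20}=V_{11}=\lambda_0$. Now let $\alpha\to-\infty$.

In the sum defining $V_{21}$, the third term tends to $\rho(e_3)$ uniformly for $|\beta|\le\exp(-\alpha/2)$. For the remaining $\beta$, the sum of the first two terms tends uniformly to $2S$. Hence the minimum tends to
$$\min_\beta\{\rho(e_1-\beta)+\rho(e_2-\beta)\}+\rho(e_3),$$
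because this quantity is at most $2S$. Thus $V_{21}=V_{20}+\lambda_0=2\lambda_0$.

In $V_{12}$, the choices $\beta=e_1$ and $\beta=e_2\exp(-\alpha)$ give in the limit
$$V_{12}\le\mathrm E\min\{\rho(e_2)+\rho(e_3),\ S+\rho(e_3-e_2)\}<2\lambda_0.$$
The inequality is strict because the second entry is the smaller one when $e_2$ and $e_3$ are large and close together. This contradicts $V_{12}=V_{21}$.

**Case II: unbounded $\rho$.** Suppose that $V_{11}$ is constant for uncountably many $\sigma$. For any $\theta,\theta'$, the function $\mathrm E(\rho^\theta-\rho^{\theta'})(e)$ is analytic in $\sigma>0$, so it vanishes identically. The uniqueness of the Laplace transform, in the variable $z^2$, gives $\rho^\theta=\rho^{\theta'}$. By (6), $\rho^\theta=\rho$ for all $\theta$.

Up to signs and the order of its coordinates, each $r\in R^2$ with nonzero coordinates is the point closest to the origin on one of our lines. Hence, using continuity for the remaining points,
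$$\rho(\|r\|)\le\rho(r_1)+\rho(r_2)\quad\text{for all }r.$$
Let $z>0$ and let $r$ attain $\rho^\theta(z)$. Then $\|r\|\ge z$ and $\rho(\|r\|)\le\rho^\theta(z)=\rho(z)$. Since $\rho$ is strictly increasing on $[0,\infty)$, $\|r\|=z$, that is, $r=z(-\sin\theta,\cos\theta)$. Therefore
$$\rho(z\sin\theta)+\rho(z\cos\theta)=\rho(z).$$
So $\rho(\sqrt{\cdot}\,)$ is additive and continuous, and $\rho$ is a multiple of $u^2$, a contradiction.

Finally, for (4) and for $|u|$ we have $V_{11}(0)=2\mathrm E\rho(e/\sqrt2)>\lambda_0$ for every $\sigma$. ∎

**Proof of Theorem 1:** (a) Fix $\varepsilon>0$. The function $\min\{\rho(y-\beta\exp(\alpha t)),M\}$ is continuous in $(\alpha,\beta)$ on the compact set $\{\alpha\in A:|\alpha-\alpha_0|\ge\varepsilon\}\times[-\infty,\infty]$. No point of this set reproduces the true curve at both $t=0$ and $t=1$, and $\mathrm E\rho(e-u)>\lambda_0$ for $0<|u|\le\infty$. By monotone convergence and compactness, there are $M$ and $\xi>0$ such that the expectation of this function is at least $\lambda_0+\xi$ on the whole set.

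Let $\varepsilon_m\le M$ be the expected maximal deviation between its average over $m$ observations and its expectation. The uniform law of large numbers (Jennrich, 1969) gives $\varepsilon_m\to0$. Treating each batch conditionally on its size, we get
$$\inf_{|\alpha-\alpha_0|\ge\varepsilon}\frac{Q_n(\alpha)}n\ge\lambda_0+\xi-Z_n,\qquad \mathrm E|Z_n|\le\frac{Mmp}n+\sup_{k>m}\varepsilon_k\quad\text{for all }m.$$
Hence $Z_n\to0$ in probability. Since $Q_n(\alpha_0)/n\le n^{-1}\sum\rho(e_i)\to\lambda_0$, (a) follows.

Now let $p/n\to\kappa$. For a single batch put $D_\alpha(\mathbf y)=\min_\beta\sum_i\rho(y_i-\beta\exp(\alpha t_i))$. Let $\Lambda(\alpha)$ be its expectation when the numbers $N_0,N_1$ of observations at $t=0,1$ are independent Poisson variables with means $\mu_0=(1-\nu)/\kappa$ and $\mu_1=\nu/\kappa$. We claim that
$$\sup_{\alpha\in A}|Q_n(\alpha)/p-\Lambda(\alpha)|\to0\quad\text{in probability.}\tag{7}$$
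For a Poisson sample size with mean $p/\kappa$ the batches are i.i.d., and the uniform law of large numbers applies with envelope $\sum\rho(y_i)$. Adding observations cannot decrease $Q_n$, and $\Lambda$ is jointly continuous in $(\alpha,\kappa)$. Comparison with Poisson sample sizes of means $p/(\kappa\pm\varepsilon)$ therefore proves (7).

(b) For the LSE, $\Lambda(\alpha)$ equals $\sigma^2\mathrm E(N_0+N_1-1)^+$ plus the expected squared distance from the true mean vector of the batch to the fitted line. The second term vanishes only at $\alpha_0$, so (7) gives consistency.

(c) Put $V(\alpha)=\mathrm EV_{N_0N_1}(\alpha)$. By Lemma 4, $V_{kl}(\alpha')\ne V_{kl}(\alpha'')$ for some $k,l$ and $\alpha',\alpha''<0$. Then $\exp(\mu_0+\mu_1)\,(V(\alpha')-V(\alpha''))$ is a nonzero entire function of $(\mu_0,\mu_1)$. So for almost every $(\kappa,\nu)$ the continuous function $V$ is not constant. There is then $\alpha_0<0$ with
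$$\liminf_{\alpha\to\alpha_0}\frac{V(\alpha)-V(\alpha_0)}{|\alpha-\alpha_0|}<0,\tag{8}$$
since otherwise the Dini derivatives would make $V$ both nondecreasing and nonincreasing. Take this $\alpha_0$ as the true value.

In a batch of size $m$ put $w_i=\beta_*(\exp(\alpha_0t_i)-\exp(\alpha t_i))$. Then $D_\alpha(\mathbf y)=D_\alpha(\mathbf e+\mathbf w)$. Since $D_\alpha$ is even and nonnegative, the normal likelihood ratio gives
$$\mathrm ED_\alpha(\mathbf e+\mathbf w)\le\mathrm E\big[D_\alpha(\mathbf e)\cosh(\mathbf w^T\mathbf e/\sigma^2)\big]\le\mathrm ED_\alpha(\mathbf e)+Cm\|\mathbf w\|^2\exp(C\|\mathbf w\|^2).$$
The last step uses the Cauchy–Schwarz inequality and $\mathrm ED_\alpha(\mathbf e)^2\le m^2\mathrm E\rho(e)^2$. Now $\|\mathbf w\|^2\le m\beta_*^2\min\{1,(\alpha-\alpha_0)^2\}$, and Poisson variables have all exponential moments. Therefore
$$\Lambda(\alpha)\le V(\alpha)+C'(\alpha-\alpha_0)^2,\qquad\Lambda(\alpha_0)=V(\alpha_0).$$
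By (8), some $\alpha_1\in A$ has $\Lambda(\alpha_1)<\Lambda(\alpha_0)$. The conclusion follows from (7) and the continuity of $\Lambda$. ∎

Theorem 2 requires three more lemmas, in which A–F are assumed. Put $\eta=p/n$, and let $C$ denote constants that do not depend on $n$.

We write $X\prec\varepsilon_n$ if $(\mathrm E|X|^q)^{1/q}=O(n^\varepsilon\varepsilon_n)$ for all $q<\infty$ and $\varepsilon>0$, uniformly in any indices. This relation respects products, and maxima of polynomially many variables. An event is *typical* if its complement has probability $O(n^{-k})$ for all $k$. For variables bounded by a power of $n$, such complements can be ignored in our moment calculations. By (A), $X\prec\sqrt\eta$ implies that $\{|X|<\varepsilon\}$ is typical for each $\varepsilon>0$.

Put $h_i=h(x_i,\alpha_0)$, $\dot h_i=\dot h(x_i,\alpha_0)$ and $d_i=d(x_i)$. We use two standard inequalities.

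The first is the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $X_i$ are independent centered symmetric $p\times p$ matrices with $\|X_i\|\le M_1$ and $\|\sum\mathrm EX_i^2\|\le M_2$, then $\mathrm P(\|\sum X_i\|\ge z)\le2p\exp\{-z^2/(2M_2+2M_1z/3)\}$. For a bounded function $w$ it gives
$$\Big\|\frac1n\sum w(e_i)h_ih_i^T-\mathrm Ew(e)\,I\Big\|\prec\sqrt\eta,\qquad\Big\|\frac1n\sum\dot h_i\dot h_i^T-\mathrm E\dot h_1\dot h_1^T\Big\|\prec\sqrt\eta.\tag{9}$$

The second is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $X$ is a symmetric function of the sample and $\bar X$ does not involve the last observation, then $\mathrm{Var}X\le n\mathrm E(X-\bar X)^2$.

Let $b$ be the minimizer of least norm of $\sum\rho(e_i-b^Th_i)$ over $\|b\|\le1$, and put $r_i=e_i-b^Th_i$. Given the predictors, $b$ is an odd function of the errors.

**Lemma 5.** *The event $\{\sum\psi(r_i)h_i=0\}$ is typical. If $\gamma\in R^p$ and $\omega\in R^n$ are unit vectors depending only on the predictors, then*
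$$\gamma^Tb\prec n^{-1/2},\qquad\sum\omega_i\psi(r_i)\prec1.$$

**Proof of Lemma 5:** Choose $u_0>0$ such that the even function $w(e)=\min\{1,\min_{|u|\le u_0}\psi'(e-u)\}$ has positive mean. Let $T(u)$ be the point of $[-u_0,u_0]$ closest to $u$, and put
$$\Psi(e,u)=\psi(e-T(u))-u+T(u).$$
This function is Lipschitz in $u$ and decreases with slope at least $w(e)$.

By (C), $e_i=\chi(z_i)$, where $z$ is a standard normal vector and $\chi$ is an odd $C^1$ bijection of $R$. Since $\psi'$ has compact support, $\Psi(\chi(\cdot),u)$ is Lipschitz uniformly in $u$.

By (9), the event
$$\Omega=\Big\{\sum w(e_i)h_ih_i^T\succeq\tfrac n2\,\mathrm Ew(e)\,I,\ \ \sum h_ih_i^T\preceq2nI\Big\}$$
is typical. On $\Omega$ the equation $\sum\Psi(e_i,\tilde b^Th_i)h_i=0$ has a unique solution $\tilde b$, because it is the stationarity condition of a strongly convex function.

Fix the predictors, and take $z,z^\circ$ in $\Omega$, with errors $e,e^\circ$ and solutions $\tilde b,\tilde b^\circ$. Strong convexity gives
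$$n\|\tilde b-\tilde b^\circ\|\le C\Big\|\sum\big[\Psi(e_i,h_i^T\tilde b^\circ)-\Psi(e_i^\circ,h_i^T\tilde b^\circ)\big]h_i\Big\|\le C\sqrt n\,\|z-z^\circ\|.$$
Hence $\sqrt n\,\gamma^T\tilde b$ and $\sum\omega_i\Psi(e_i,\tilde b^Th_i)$ are odd $C$-Lipschitz functions of $z$ on a symmetric set. Each extends to an odd $C$-Lipschitz function on $R^n$: take the odd part of any Lipschitz extension. The extensions have mean zero. By Gaussian concentration (Boucheron et al., 2013, Theorem 5.6), all their moments are bounded uniformly in $n$.

It follows that on $\Omega$ both $\|\tilde b\|$ and $\max|\tilde b^Th_i|$ are $\prec\sqrt\eta$. So typically they are less than $1$ and $u_0$, respectively. Then $\tilde b$ is a stationary point of the original convex criterion, with positive definite Hessian. Thus $b=\tilde b$ and $\psi(r_i)=\Psi(e_i,\tilde b^Th_i)$. ∎

Lemma 5 and (9) give
$$\|b\|+\max_i\big(|b^Th_i|+|b^T\dot h_i|\big)+\Big\|\frac1n\sum\psi'(r_i)h_ih_i^T-aI\Big\|\prec\sqrt\eta.\tag{10}$$
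The next lemma contains the bias. Its proof deletes one observation, a device used for linear M estimates by El Karoui et al. (2013).

**Lemma 6.** *Let $U=\sum\psi(r_i)(d_i+b^T\dot h_i)$ and $X=U-\sum\psi(e_i)d_i$. Then*
$$\mathrm EX=-\frac{cL_n}{a^2}\,n\eta^2+o(n\eta^2),\qquad\mathrm{Var}X=o(n).$$

**Proof of Lemma 6:** A bar denotes a quantity computed without the last observation, and sums run over $i<n$ unless indicated. Lemma 5 and (10) hold for the reduced sample as well.

*Step 1: deleting an observation.* Put $H=\sum\psi'(\bar r_i)h_ih_i^T$. Let $\bar\Omega$ be the typical event, determined by the reduced sample, on which
$$\sum\psi(\bar r_i)h_i=0,\quad\|\bar b\|\le\tfrac12,\quad H\succeq\tfrac{na}2I,\quad\sum(h_ih_i^T+\dot h_i\dot h_i^T)\preceq CnI.$$
Put $G=H^{-1}$ on $\bar\Omega$ and $G=I/(na)$ elsewhere. Then $\|G\|\le C/n$ and $\|G-I/(na)\|\prec\sqrt\eta/n$. The pointwise bounds below hold on $\bar\Omega$, for large $n$ and every value of the last observation.

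The gradient of the full criterion at $\bar b$ has norm at most $C\sqrt p$. Within distance $O(\sqrt p/n)$ of $\bar b$ the residuals change by $O(\eta)$, so the Hessian stays above $naI/4$. Hence $\delta=b-\bar b$ and $\delta_i=h_i^T\delta$ satisfy
$$\|\delta\|\le C\sqrt p/n,\qquad\max|\delta_i|\le C\eta,\qquad\sum\delta_i^2\le C\eta.\tag{11}$$
Put $f=\psi(r_n)$ and
$$\Delta_i=\psi(r_i)-\psi(\bar r_i)+\psi'(\bar r_i)\delta_i=\tfrac12\psi''(\bar r_i)\delta_i^2+O(|\delta_i|^3).$$
Subtracting the two estimating equations gives
$$\delta=fGh_n+\delta^*,\qquad\delta^*=G\sum\Delta_ih_i,\qquad\|\delta^*\|\le Cn^{-1/2}\eta^{3/2}.\tag{12}$$

Let $\mathrm E_n$ denote integration over the last observation, and put $N=\sup_{\|\gamma\|=1}\mathrm E_n(\gamma^T\delta)^2$. For a unit vector $\gamma$, the Cauchy–Schwarz inequality and (11) give
$$(\gamma^T\delta^*)^2\le C\eta\sum(\gamma^TGh_i)^2\delta_i^2.$$
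Since $\mathrm E_n\delta_i^2\le KpN$ and $\sum(\gamma^TGh_i)^2\le C/n$, we get $\mathrm E_n(\gamma^T\delta^*)^2\le C\eta^2N$. Then (12) yields $N\le C/n^2+C\eta^2N$. Therefore
$$\mathrm E_n(\gamma^T\delta)^2\le C/n^2,\qquad\mathrm E_n(\gamma^T\delta^*)^2\le C\eta^2/n^2.\tag{13}$$

*Step 2: moments of $\bar b$.* Put $b^*=(na)^{-1}\sum_{i\le n}\psi(e_i)h_i$. For a fixed unit vector $\gamma$, the variable $\gamma^T(b-b^*)$ is odd in the errors, so it has mean zero. Deleting the last observation changes it by
$$\gamma^T\delta^*+f\gamma^T\Big(G-\frac I{na}\Big)h_n+\frac{f-\psi(e_n)}{na}\,\gamma^Th_n.$$
By (10) and (13), each term has second moment $O(n^\varepsilon\eta/n^2)$ for all $\varepsilon>0$. The Efron–Stein inequality and (13) give $\mathrm E(\gamma^T(\bar b-b^*))^2=O(n^\varepsilon\eta/n)$.

Also $\gamma^T\bar b\prec n^{-1/2}$, and $\gamma^Tb^*\prec n^{-1/2}$ by Bernstein's inequality. So the moments below may be computed from the i.i.d. sum $b^*$, using $\mathrm E(\gamma^Th_1)^4\le Kp$. Uniformly over unit vectors,
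$$\mathrm E(\gamma_1^T\bar b)(\gamma_2^T\bar b)=\frac{v\gamma_1^T\gamma_2+o(1)}{na},\qquad\mathrm E(\gamma_1^T\bar b)^3(\gamma_2^T\bar b)=\frac{3v^2\gamma_1^T\gamma_2+o(1)}{(na)^2}.\tag{14}$$

*Step 3: the mean.* By oddness, $\mathrm EX=n\mathrm E(f\,b^T\dot h_n)$. Put
$$u=\bar b^Th_n,\quad\tilde u=\bar b^T\dot h_n,\quad s=h_n^TGh_n,\quad\tilde s=\dot h_n^TGh_n,$$
$$\zeta=\tfrac12\sum\psi''(\bar r_i)(h_i^TGh_n)^2\,\dot h_n^TGh_i.$$
None of these involves $e_n$. We have $u,\tilde u\prec\sqrt\eta$, while $s,\tilde s=O(\eta)$ and $\zeta=O(\eta^2)$.

By (11) and (12), $\sum|\delta_i|^3$ and $\sum|\delta_i^2-(fh_i^TGh_n)^2|$ are $O(\eta^2)$. Since $|\dot h_n^TGh_i|\le C\eta$, (12) gives
$$r_n=e_n-u-fs+O(\eta^2),\qquad b^T\dot h_n=\tilde u+f\tilde s+f^2\zeta+O(\eta^3).$$
With $\psi$ and $\psi'$ evaluated at $e_n-u$, it follows that $f=\psi-s\psi\psi'+O(\eta^2)$. Hence, up to a term $\prec\eta^{5/2}$,
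$$f\,b^T\dot h_n=\tilde u\psi-s\tilde u\psi\psi'+\tilde s\psi^2-2s\tilde s\psi^2\psi'+\zeta\psi^3.$$
Now expand in $u$ and integrate over the symmetric variable $e_n$. To the same accuracy the result is
$$-au\tilde u+av\tilde s-\frac{m_1}6u^3\tilde u+\frac{m_2}2(su\tilde u+\tilde su^2)-2m_3s\tilde s.$$

The first two terms are of order $\eta$, but their conditional means given the reduced sample are exactly zero, because $\mathrm E\dot h_nh_n^T=0$. In the other terms replace $G$ by $I/(na)$, condition on $x_n$ and apply (14). We obtain
$$\mathrm E(f\,b^T\dot h_n)=\frac{\mathrm E(\|h_n\|^2h_n^T\dot h_n)}{(na)^2}\Big(-\frac{m_1v^2}2+m_2v-2m_3\Big)+o(\eta^2).$$
The last parenthesis equals $-4c$, which gives the formula for $\mathrm EX$.

*Step 4: the variance.* By (10) and (11), $X-\bar X$ equals $\delta^T\xi$ plus a term $\prec\sqrt\eta$, where
$$\xi=\sum\big[\psi(\bar r_i)\dot h_i-\psi'(\bar r_i)(d_i+\bar b^T\dot h_i)h_i\big].$$
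By (9) and (10), $\xi$ differs from $\sum[\psi(e_i)\dot h_i-\psi'(e_i)d_ih_i]$ by a vector of norm $\prec\sqrt{np}$. The terms of this last sum are independent, have norm at most $C\sqrt p$, and are centered by (C) and (D). Thus $\mathrm E\|\xi\|^2=O(n^{1+\varepsilon}p)$.

Since $\xi$ depends only on the reduced sample, (13) gives $\mathrm E(X-\bar X)^2=O(n^\varepsilon\eta)$. The Efron–Stein inequality and (A) yield $\mathrm{Var}X=o(n)$. ∎

The last lemma lets us deal with an unrestricted $\beta$. Put $|\gamma|_\alpha=\mathrm E|\gamma^Th(x,\alpha)|$ and
$$\Gamma=\{(\alpha,\gamma):\ \alpha\in A,\ |\gamma|_\alpha\le5K\}.$$

**Lemma 7.** *(a) Let $\xi(\alpha)$ be random vectors, Lipschitz in $\alpha$ with constant at most a power of $n$, such that $\gamma^T\xi(\alpha)\prec n^{-1/2}$ for nonrandom unit vectors $\gamma$. Then*
$$\sup_{\alpha,\ \gamma\ne0}|\gamma^T\xi(\alpha)|/|\gamma|_\alpha\prec\sqrt\eta.$$

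*(b) Let $F(e,u)$ be Lipschitz in $u$ uniformly in $e$, with $F(e,0)=0$. Let $g_*(x,\alpha)$ be bounded and Lipschitz in $\alpha$, uniformly in $x$ and $n$. Then the sample mean of $F(e,g_*(x,\alpha)+\gamma^Th(x,\alpha))$ differs from its expectation by $o_P(1)$, uniformly on $\Gamma$.*

**Proof of Lemma 7:** From $\|\gamma\|^2=\mathrm E(\gamma^Th)^2\le\sqrt{Kp}\,\|\gamma\|\,|\gamma|_\alpha$ we get
$$\|\gamma\|\le\sqrt{Kp}\,|\gamma|_\alpha,\qquad|\gamma^Th|\le Kp\,|\gamma|_\alpha.$$
In both parts it therefore suffices to prove a bound $\prec\sqrt\eta$ for each $\alpha$, and then to use a grid of polynomially many values of $\alpha$.

(a) Let $\mathrm E_x$ integrate over an independent copy of $x$, so that $\gamma^T\xi=\mathrm E_x(\gamma^Th)(\xi^Th)$. Hölder's inequality and the last bound give, for $q>1$,
$$|\gamma^T\xi|^q\le Kp\,|\gamma|_\alpha^q\ \mathrm E_x|\xi^Th|^q.$$
Here $\xi^Th\prec\sqrt\eta$, and $q$ may be taken arbitrarily large.

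(b) At $\gamma=0$ use Hoeffding's inequality. After subtracting the value at $\gamma=0$, symmetrize with random signs $\epsilon_i$. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), the $L_q$ norm of the supremum over $\gamma$ is at most a constant times that of $\sup_\gamma|\gamma^T\xi|$, where $\xi=n^{-1}\sum\epsilon_ih(x_i,\alpha)$. Bernstein's inequality shows that (a) applies to $\xi$. ∎

**Proof of Theorem 2:** *Consistency.* The function $\lambda(u)=\mathrm E[\rho(e-u)-\rho(e)]$ is even and strictly convex, with $\lambda(0)=0$. Put $g_*=\beta_0^T(h(x,\alpha)-h(x,\alpha_0))$, so that $|g_*|\le2K$. By Lemma 7(b), uniformly on $\Gamma$,
$$n^{-1}\big[Q_n(\alpha,\beta_0+\gamma)-Q_n(\alpha_0,\beta_0)\big]=\mathrm E\lambda(g_*+\gamma^Th)+o_P(1).$$
The expectation is at most $\lambda(2K)$ at $\gamma=0$. By Jensen's inequality it is at least $\lambda(3K)$ when $|\gamma|_\alpha=5K$. Since $Q_n$ is convex in $\gamma$, with probability tending to one its minimum is attained in the compact set $\Gamma$, and only there. On $\Gamma$ the expectation is at least $\lambda(\mathrm E|g_*+\gamma^Th|)$, so (F) implies that $\hat\alpha_n$ is consistent.

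*Local expansion.* We show that for any $\tau_n\to0$, uniformly in $|\tau|\le\tau_n$,
$$Q_n(\alpha_0+\tau)-Q_n(\alpha_0)=-\tau U+n\tau^2\big(aJ/2+o_P(1)\big).\tag{15}$$
We work on the event $\sum\psi(r_i)h_i=0$, where $Q_n(\alpha_0)=\sum\rho(r_i)$. Let $\alpha=\alpha_0+\tau$ with $\tau\ne0$, and write
$$h(x_i,\alpha)=h_i+\tau k_i,\qquad k_i=\dot h_i+\tau l_i.$$
The vectors $k_i$ and $2l_i$ are averages of $h^{(1)}$ and $h^{(2)}$. So they satisfy the bounds in (E), and they are Lipschitz in $\alpha$ with constant $C\sqrt p$. The residuals at $(\alpha,\beta_0+b+\tau\gamma)$ are $r_i-\tau D_i$, where
$$D_i=(\beta_0+b)^Tk_i+\gamma^Th(x_i,\alpha).$$

Lemma 5 and a grid in $\alpha$ show that $\max|b^Tk_i|$, $\max|b^Tl_i|$ and $n^{-1}\sum\psi(r_i)\beta_0^Tl_i$ are uniformly $o_P(1)$. For a unit vector $\gamma$, Bernstein's inequality gives $\sum(\gamma^Tk_i)^2\prec n$. Hence, by Lemma 5, Lemma 7(a) applies to $n^{-1}\sum\psi(r_i)k_i$. It follows that, uniformly in $i$ and in $(\alpha,\gamma)\in\Gamma$ with $|\tau|\le\tau_n$,
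$$D_i=d_i+\gamma^Th(x_i,\alpha)+o_P(1),$$
$$\sum\psi(r_i)D_i=U+\tau\sum\psi(r_i)\big[(\beta_0+b)^Tl_i+\gamma^Tk_i\big]=U+n\tau\,o_P(1).$$
By Taylor's formula, the convex function
$$W(\gamma)=\frac{Q_n(\alpha,\beta_0+b+\tau\gamma)-Q_n(\alpha_0)+\tau U}{n\tau^2}$$
satisfies, with the same uniformity,
$$W(\gamma)=\frac1n\sum_i\int_0^{D_i}\!\!\int_0^y\psi'(r_i-\tau z)\,dz\,dy+o_P(1).$$
For bounded $z$, (10) gives $\psi'(r_i-\tau z)=\psi'(e_i)+o_P(1)$ uniformly. Thus $W(0)=aJ/2+o_P(1)$.

For a lower bound, discard the part $|z|>K$ of the integral, which is allowed because $\psi'\ge0$. Apply Lemma 7(b) to $\psi'(e)\rho_K(u)$ and to $\rho_K(u)$, with $\rho_K$ as in (4). This gives
$$W(\gamma)\ge\frac a2\,\mathrm E\rho_K\big(d+\gamma^Th(x,\alpha)\big)-o_P(1).$$
When $|\gamma|_\alpha=5K$, the expectation is at least $\rho_K(4K)=7K^2>J$. So, with probability tending to one, $W$ attains its minimum with $|\gamma|_\alpha\le5K$, for all the $\tau$ considered.

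On that set, $|d|\le K$ implies $\rho_K(d+\gamma^Th)\ge d^2+2d\,\gamma^Th$. Moreover, by (D) and (E),
$$|\mathrm E(d\,\gamma^Th)|=\big|\mathrm E\big[(d-\beta_0^T\dot h(x,\alpha))\,\gamma^Th(x,\alpha)\big]\big|\le5K^2|\tau|.$$
Therefore $\min W=aJ/2+o_P(1)$, which is (15).

*Conclusion.* Put $\hat\tau=\hat\alpha_n-\alpha_0$ and $\tau^*=U/(naJ)$. Both are $o_P(1)$, the second by Lemma 6. So $\tau_n\to0$ can be chosen to bound both with probability tending to one. Then (15) and $Q_n(\hat\alpha_n)\le Q_n(\alpha_0+\tau^*)$ give
$$(\hat\tau-\tau^*)^2\le o_P(1)\,(\hat\tau^2+\tau^{*2}).$$
Hence $\hat\tau=\tau^*(1+o_P(1))$, and Lemma 6 gives the expansion. The central limit theorem gives (5). ∎

**Proof of Corollary 3:** (a) Take $h$ equal to the $j$-th coordinate vector multiplied by $\sqrt p\,\phi/(\mathrm E\phi^2)^{1/2}$, and rescale $\beta$ accordingly. Conditions (D) and (E) are immediate.

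In both models $\phi$ and $\dot\phi/\phi$ are strictly monotone in $t$, and so is $\phi(t,\alpha)/\phi(t,\alpha_0)$ for $\alpha\neq\alpha_0$. Thus $J>0$. The $L_1$ distance from $\phi(\cdot,\alpha_0)$ to the multiples of $\phi(\cdot,\alpha)$ is continuous in $\alpha$ and positive for $\alpha\ne\alpha_0$, which gives (F).

The number $L_n$ is the derivative of $\mathrm E\phi^4/(\mathrm E\phi^2)^2$ at $\alpha_0$, and does not depend on $n$. It is a positive multiple of the covariance of $\phi^2$ and $\dot\phi/\phi$ under the law of $t$ weighted by $\phi^2$. By strict monotonicity this covariance is not zero. The assertions now follow from Theorem 2, since $\sqrt n\,\eta^2=(p/n^{3/4})^2$.

(b) Let $Z$ be standard normal, and put $Y=\psi(\sigma Z)$ and $v_1=\mathrm EY^2/\mathrm E(ZY)$. Integration by parts gives
$$\sigma c=\frac16\mathrm E(ZY^3)-\frac{v_1}4\mathrm E\big[(Z^2-1)Y^2\big]+\frac{v_1^2}8\mathrm E\big[(Z^3-3Z)Y\big].$$
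This is analytic in $\sigma>0$. As $\sigma\to\infty$ we have $Y\to\psi(\infty)\,\mathrm{sign}Z$, so with $\mu=\sqrt{2/\pi}$,
$$\sigma c\to\psi(\infty)^3\Big(\frac\mu6-\frac1{8\mu}\Big)=\psi(\infty)^3\,\frac{8/\pi-3}{24\mu}<0.$$
Hence $c$ vanishes for at most countably many $\sigma$. ∎

## References

Andresen, A., Spokoiny, V., 2014. Critical dimension in profile semiparametric estimation. Electron. J. Statist., 8, 3077–3125.

Bonhomme, S., Jochmans, K., Weidner, M., 2024. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304 (revised 2026).

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

Cattaneo, M.D., Jansson, M., Ma, X., 2019. Two-step estimation and inference with possibly many included covariates. Rev. Econ. Stud., 86, 1095–1122.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B., 2013. On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA, 110, 14557–14562.

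Fasano, M.V., Maronna, R., 2012. Consistency of M estimates for separable nonlinear regression models. arXiv:1207.0473.

Gleser, L.J., 1981. Estimation in a multivariate "errors in variables" regression model: large sample results. Ann. Statist., 9, 24–44.

Hahn, J., Newey, W., 2004. Jackknife and analytical bias reduction for nonlinear panel models. Econometrica, 72, 1295–1319.

He, X., Shao, Q.-M., 2000. On parameters of increasing dimensions. J. Multivariate Anal., 73, 120–135.

Jennrich, R.I., 1969. Asymptotic properties of nonlinear least squares estimators. Ann. Math. Statist., 40, 633–643.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

Lei, L., Bickel, P.J., El Karoui, N., 2018. Asymptotics for high dimensional regression M-estimates: fixed design results. Probab. Theory Related Fields, 172, 983–1079.

Neyman, J., Scott, E.L., 1948. Consistent estimates based on partially consistent observations. Econometrica, 16, 1–32.

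Sartori, N., 2003. Modified profile likelihoods in models with stratum nuisance parameters. Biometrika, 90, 533–549.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 12, 389–434.

Zamar, R.H., 1989. Robust estimation in the errors-in-variables model. Biometrika, 76, 149–160.
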